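\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\FP}{\mathsf{FP}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\nexp}{\mathsf{NEXP}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\title{The Width of Hypotheses in Probabilistic Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fuzzy probabilistic logic $\FP$, an observation is explained by bounding the probabilities of hypotheses, which are conjunctions of literals taken from a given list. We ask how many literals a hypothesis must be allowed to contain so that every explicable observation keeps an explanation. We answer in terms of the number $k$ of events in the theory and the observation, with no limit on the number of variables or the length of formulas. If the bounds may be any rational numbers, the worst case is exactly $\lfloor\log_2k\rfloor+1$ literals when hypotheses may use every variable, and $k^2-k\log_2k\pm O(k)$ when some variables may be hidden from them. If only the bounds $0$ and $1$ are allowed, the answers become $k+1$ (for $k\geq2$) and $2^{\Theta(k\log k)}$. For each finer fixed grid of bounds, no number of literals is enough, even for $k=1$. Finally, it is $\nexp$-complete to decide whether some list of hypotheses over a given set of variables yields an explanation.
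\end{abstract}

\section{Introduction}\label{sec:intro}
Abduction looks for assumptions that account for an observation in the light of background knowledge. In its logic-based form \citep{EG95}, one is given a theory $\Gamma$ and an observation $\delta$, and combines hypotheses into a formula $\eta$ such that $\Gamma\cup\{\eta\}$ is satisfiable and entails $\delta$. The hypotheses usually concern designated \emph{abducible} variables, such as the states of components in diagnosis.

In classical logic, single literals are the only hypotheses one needs. If any formula over the abducible variables explains $\delta$, then so does a conjunction of literals. This fails for probabilities, because the probabilities of two literals do not determine that of their conjunction.

\paragraph{Probabilistic Abduction}
Systems in the tradition of \citet{Poole93} and \citet{Sato95} normally avoid this difficulty by taking the basic random choices to be independent. \citet{FIK26} make no such assumption. Building on abduction in \L ukasiewicz logic \citep{IK25}, they work in the probabilistic logic $\FP$ of \citet{HGE95}. Their problems come with a list of conjunctions of literals and a grid $\{0,\frac1n,\ldots,1\}$ of values. A \emph{sufficient solution} bounds the probabilities of listed conjunctions by values from the grid. They note that conjunctions have to be listed because probability is not truth-functional, and they prove that the existence of sufficient solutions is $\Sigma^{\mathsf P}_2$-complete. The list itself is part of their input.

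\paragraph{Small Models and Marginals}
A satisfiable statement about the probabilities of $k$ events has a model with at most $k+1$ worlds of positive probability \citep{FHM90,HT01}. A distribution with fewer than $2^d$ such worlds is determined by its marginals on sets of $d$ variables \citep{Kahle10}; see also the partial identification of \citet{WY16}. These two facts give a logarithmic bound on the length of hypotheses when every variable is abducible. The argument breaks down when variables are hidden, since an explanation must then work for every behaviour of the hidden variables that the theory permits.

\paragraph{Geometry of the Boolean Cube}
Hidden variables will lead us to Minkowski sums of polytopes with vertices in $\{0,1\}^k$. Linear relations between polytopes are the subject of the polytope algebra \citep{McMullen89}, and signed Minkowski sums of simplices have been used to describe matroid polytopes \citep{ABD10}. We also need two counting results. One concerns subspaces spanned by vertices of the cube \citep{Odlyzko88,KKS95} and underlies the estimates for the number of threshold functions that go back to \citet{Zuev89}. The other provides $0/1$-polytopes with many facets \citep{BP01}.

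\paragraph{Contributions}
We ask which conjunctions have to be on the list. Call the number of literals in a hypothesis its \emph{width}. \emph{What width guarantees that an observation has an explanation whenever it has one over the abducible variables at all?} We know of no earlier treatment of this question. The following example shows that the answer depends on what is hidden.

\begin{example}\label{ex:informal}
A panel has $b$ switches, and explanations may speak only about their positions. A lamp is on when an odd number of switches are up, and we observe that it is on $30\%$ of the time. Although the lamp depends on every switch, hypotheses of width one suffice: the first switch is up $30\%$ of the time, and the others never are.

Suppose instead that the panel controls a lock, which opens for one fixed but unknown setting. We observe that the lock opens with positive probability. An explanation must now guarantee that every setting has positive probability, and we will see that this takes width $b$.
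\end{example}

We obtain three groups of results, where $k$ is the number of events in $\Gamma\cup\{\delta\}$. (1)~When the grid may be chosen freely, we determine the worst-case width. Our main result, Theorem~\ref{thm:hidden}, is that with hidden variables it is bounded by a function of $k$ alone and equals $k^2-k\log_2k\pm O(k)$. (2)~We treat every fixed grid; Table~\ref{tab:results} gives the outcome. (3)~We show that the existence of an explanation is $\nexp$-complete when the abducible variables are given in place of a list of hypotheses.

The bounds count events and put no limit on the length of formulas. Our extremal constructions for hidden variables and for grids with $n\geq2$ use formulas that are very long compared with $k$. All proofs are in the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Values in explanations & All variables abducible & Hidden variables allowed\\
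\midrule
all rationals & $\lfloor\log_2k\rfloor+1$ & $k^2-k\log_2k\pm O(k)$\\
$\{0,1\}$ & $k+1$ (for $k\geq2$) & $2^{\Theta(k\log k)}$\\
$\{0,\frac1n,\ldots,1\}$, fixed $n\geq2$ & unbounded & unbounded\\
\bottomrule
\end{tabular}
\caption{Worst-case width for at most $k$ events. Each row ranges over the instances that have an explanation with the values of that row.}\label{tab:results}
\end{table}

\section{The Probabilistic Logic $\FP$}\label{sec:logic}
We recall $\FP$ in the version used by \citet{FIK26}. An \emph{event} is a formula $\phi$ of classical propositional logic. With $c\in[0,1]$ rational and $\diamond\in\{\leq,<,>,\geq\}$, the formulas of $\FP$ are
\[
\alpha::=\Prob(\phi)\mid\Prob(\phi)\diamond c\mid\neg\alpha\mid\triangle\alpha\mid\alpha\odot\alpha\mid\alpha\oplus\alpha\mid\alpha\to\alpha .
\]

\begin{definition}[Semantics]
A \emph{world} is a truth assignment to the finitely many variables under consideration. A \emph{model} is a probability distribution $\mu$ on worlds. The value of $\Prob(\phi)$ is the probability $\mu(\phi)$. The value of $\Prob(\phi)\diamond c$ is $1$ if $\mu(\phi)\diamond c$, and $0$ otherwise. The connectives act on values by
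\[
\neg x=1-x,\quad x\odot y=\max(0,x+y-1),\quad x\oplus y=\min(1,x+y),\quad x\to y=\min(1,1-x+y),
\]
and $\triangle x$ is $1$ if $x=1$, and $0$ otherwise. A model \emph{satisfies} a formula if it gives it value $1$. A set of formulas \emph{entails} $\delta$ if every model satisfying the set satisfies $\delta$.
\end{definition}

\begin{convention}
Logarithms are binary. We abbreviate $(\Prob(\phi)\geq c)\odot(\Prob(\phi)\leq c)$ to $\Prob(\phi)\approx c$. The support of a distribution $\pi$ is $\supp\pi$. A \emph{cell} is a subset of $[0,1]^k$ defined by finitely many strict or non-strict linear inequalities with rational coefficients.
\end{convention}

If the events of $\alpha$ are among $\phi_1,\ldots,\phi_k$, then its value depends only on the \emph{event vector} $(\mu(\phi_1),\ldots,\mu(\phi_k))$. Let $[\alpha]$ be the set of points of $[0,1]^k$ at which $\alpha$ evaluates to $1$. The following standard fact is all we need about expressivity.

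\begin{lemma}\label{lem:cells}
For each such $\alpha$, the set $[\alpha]$ and its complement in $[0,1]^k$ are finite unions of cells. Every cell is $[\alpha]$ for some such $\alpha$.
\end{lemma}

In particular, a satisfiable finite set of formulas has a model with rational probabilities.

\section{Abduction Frames and Their Explanations}\label{sec:frames}
To compare lists of hypotheses, we separate them from the rest of an abduction problem.

\begin{definition}[Frames]
A \emph{frame} is a triple $\langle\Gamma,\delta,A\rangle$, where $\Gamma\cup\{\delta\}$ is a finite set of $\FP$-formulas and $A$ is a non-empty set of variables occurring in it. The variables in $A$ are \emph{abducible}, and the others are \emph{hidden}. A frame is \emph{transparent} if it has no hidden variables. Its \emph{events} are the formulas $\phi$ such that $\Prob(\phi)$ occurs in $\Gamma\cup\{\delta\}$.
\end{definition}

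\begin{definition}[Explanations]
A \emph{term} is a non-empty conjunction of literals over distinct variables, and its \emph{width} is the number of these literals. A \emph{probabilistic interval term} (PIT) is a formula $\eta=\bigodot_i(\Prob(\tau_i)\diamond_ic_i)$ in which each $\tau_i$ is a term. The width of $\eta$ is the largest width of a $\tau_i$. It has \emph{precision $n$} if each $c_i$ is a multiple of $\frac1n$.

An \emph{explanation} for $\langle\Gamma,\delta,A\rangle$ is a PIT $\eta$ over $A$ such that $\Gamma\cup\{\eta\}$ is satisfiable and entails $\delta$.
\end{definition}

Let $\mathsf H_d$ consist of all terms over $A$ of width at most $d$. The explanations of precision $n$ and width at most $d$ are exactly the sufficient solutions of the problem $\langle\Gamma,\delta,\mathsf H_d,\{0,\frac1n,\ldots,1\}\rangle$ in the sense of \citet{FIK26}. Unless a precision is mentioned, it is unrestricted.

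\begin{example}\label{ex:formal}
For the lock of Example~\ref{ex:informal}, let $A=\{x_1,\ldots,x_b\}$ describe the switches, and let hidden variables $y_1,\ldots,y_b$ describe the secret setting. Put
\[
\Gamma=\{(\Prob(y_i)\leq0)\oplus(\Prob(y_i)\geq1)\mid1\leq i\leq b\},\qquad
\delta=\Prob\Big(\bigwedge_{i=1}^b(x_i\leftrightarrow y_i)\Big)>0 .
\]
This frame has $b+1$ events. A satisfiable PIT $\eta$ over $A$ is an explanation iff every distribution on $\{0,1\}^A$ that satisfies it has full support.

Suppose $\eta$ has width less than $b$. The function $(-1)^{x_1+\cdots+x_b}$ sums to zero on the whole cube and on each term of $\eta$. We can therefore add a multiple of it to a distribution satisfying $\eta$ until some setting has probability zero, and $\eta$ remains true. So every explanation has width $b$.
\end{example}

We now describe explanations geometrically. Fix a frame with events $\phi_1,\ldots,\phi_k$, and put $G=\bigcap_{\gamma\in\Gamma}[\gamma]\subseteq[0,1]^k$ and $D=[\delta]$. The \emph{marginal} of a model is the distribution it induces on $\{0,1\}^A$. Whether a PIT over $A$ is satisfied depends only on the marginal.

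\begin{definition}[Patterns and good distributions]
The \emph{pattern} of a world $w$ is the vector $e(w)\in\{0,1\}^k$ of the truth values of $\phi_1,\ldots,\phi_k$ at $w$. For $a\in\{0,1\}^A$, let $X_a$ be the set of patterns of the worlds extending $a$. For a distribution $\pi$ on $\{0,1\}^A$, define the Minkowski sum
\[
K(\pi)=\Big\{\sum_a\pi(a)\,x_a\ \Big|\ x_a\in\conv X_a\text{ for all }a\Big\}.
\]
We call $\pi$ \emph{good} if $\varnothing\neq K(\pi)\cap G\subseteq D$.
\end{definition}

\begin{proposition}\label{prop:geometry}~
\begin{enumerate}
\item $K(\pi)$ is the set of event vectors of the models with marginal $\pi$.
\item A frame that has an explanation has a good rational distribution. A PIT over $A$ that is satisfied by a good distribution, and by no other distribution on $\{0,1\}^A$, is an explanation.
\item Let a finite set $A\neq\varnothing$, non-empty sets $X_a\subseteq\{0,1\}^k$ for $a\in\{0,1\}^A$, and a cell $D$ be given. They arise from a frame with $\Gamma=\varnothing$ and at most $k$ events, which can be taken transparent if all $X_a$ are singletons. Its explanations are the satisfiable PITs $\eta$ over $A$ such that $K(\pi)\subseteq D$ for every $\pi$ satisfying $\eta$.
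\end{enumerate}
\end{proposition}

\section{Width at Unrestricted Precision}\label{sec:free}
Both upper bounds in this section come from finding a good distribution with small support. The next lemma then shows that narrow terms describe it. Its first assertion is due to \citet{Kahle10}, and the second is the equality case of the same induction.

\begin{lemma}\label{lem:identify}
Let $d\geq1$, and let $\pi\neq\pi'$ be distributions on $\{0,1\}^A$ that agree on all terms of width at most $d$. Then $|\supp\pi|\geq2^d$. If equality holds, each variable is either constant on $\supp\pi$ or true at exactly half of its members.
\end{lemma}

\subsection{Transparent Frames}
In a transparent frame, the good distributions are the models of $\Gamma\cup\{\delta\}$. The small model property and Lemma~\ref{lem:identify} give width $\lceil\log(k+2)\rceil$ at once. An exchange argument saves one literal when $k+1$ is a power of two, and this makes the bound exact.

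\begin{theorem}\label{thm:transparent}
Let $k\geq1$. If a transparent frame has at most $k$ events and $\Gamma\cup\{\delta\}$ is satisfiable, then it has an explanation of width at most $\lfloor\log k\rfloor+1$. Some such frame has no explanation of smaller width.
\end{theorem}

\subsection{Frames with Hidden Variables}
With hidden variables, it is no longer enough to preserve one event vector while shrinking the support. We preserve the whole polytope $K(\pi)$. For a finite non-empty $X\subseteq\R^k$, let
\[
h_X(u)=\max_{v\in X}u\cdot v
\]
be its \emph{support function}. The support function of $K(\pi)$ is $\sum_a\pi(a)h_{X_a}$, which is linear in $\pi$. Recall that one compact convex set is contained in another iff its support function is pointwise at most that of the other. So the relevant quantity is the dimension of the space spanned by the functions $h_X$ with $X\subseteq\{0,1\}^k$. There are doubly exponentially many of them, but they satisfy many relations.

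\begin{proposition}\label{prop:rank}~
\begin{enumerate}
\item The pairs $(1,h_X)$ with $\varnothing\neq X\subseteq\{0,1\}^k$ span a space of dimension at most $s_k=\sum_{j=1}^{k+1}\binom{2^k}{j}$.
\item There are at least $2^{k^2-k\log k-O(k)}$ non-empty subsets of $\{0,1\}^k$ whose support functions are linearly independent.
\end{enumerate}
\end{proposition}

Item~1 expresses the known fact that a polytope is a signed Minkowski sum of simplices on its vertices. For Item~2, we check that simplices with distinct direction spaces are independent, and we count these spaces with a theorem of \citet{KKS95}. Our main result is that the worst-case width equals the logarithm of this dimension up to $O(k)$.

\begin{theorem}\label{thm:hidden}
If a frame with at most $k$ events has an explanation, then it has one of width at most
\[
\lfloor\log s_k\rfloor+1\leq k^2-k\log k+O(k).
\]
For every sufficiently large $k$, there is a frame with an empty theory and at most $k$ events that has explanations, all of width at least $k^2-k\log k-O(k)$.
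\end{theorem}

Thus, for fixed $k$, a list of polynomially many hypotheses is always enough, however many variables are hidden.

For the lower bound, we want a frame whose only good distribution $\pi^*$ has very large support. The natural observation says that the event vector lies in $K(\pi^*)$. This forces only the inclusion $K(\pi)\subseteq K(\pi^*)$, so an explanation might escape by favouring smaller polytopes. To prevent this, we pair each independent polytope with a companion that records its size in binary, by omitting vertices of the cube. A gain on one side is then a loss on the other, and inclusion forces equality. The two polytopes occupy opposite faces of a larger cube, so the pairing costs only one event.

\section{Width at a Fixed Precision}\label{sec:fixed}
The explanations above may need a finer grid than those they replace. We now hold the grid fixed.

\subsection{Qualitative Explanations}
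A PIT of precision $1$ says only which hypotheses are possible, impossible, certain, or uncertain. It can describe the support of a marginal but not its weights. The required width grows sharply, and with hidden variables it is governed by the number of faces of a $0/1$-polytope.

\begin{theorem}\label{thm:qualitative}
Among frames with at most $k$ events that have an explanation of precision $1$, the worst-case least width of such an explanation is
\begin{enumerate}
\item exactly $k+1$ for transparent frames, provided that $k\geq2$;
\item $2^{\Theta(k\log k)}$ for arbitrary frames.
\end{enumerate}
\end{theorem}

\subsection{Finer Grids}
One might expect finer grids to interpolate between Theorems~\ref{thm:qualitative} and~\ref{thm:transparent}. However, they also make more observations explicable. With one value strictly between $0$ and $1$, wide terms can express large linear systems, whose solutions have far larger denominators than the grid. The next theorem uses this together with the fact that the constants of an observation need not lie on the grid.

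\begin{theorem}\label{thm:unbounded}
For all $n\geq2$ and $d\geq1$, there is a transparent frame with one event that has explanations of precision $n$, all of width greater than $d$.
\end{theorem}

\section{Complexity of Explanation Existence}\label{sec:complexity}
When a problem has no sufficient solution, it is natural to ask whether further hypotheses over the same variables would help. Without hidden variables, this question is no harder than satisfiability if the grid may be refined. With them, it is provably intractable.

\begin{theorem}\label{thm:complexity}~
\begin{enumerate}
\item It is $\np$-complete to decide whether a transparent frame has an explanation.
\item It is $\nexp$-complete to decide whether an arbitrary frame has an explanation. The same holds for explanations of precision $n$, for every fixed $n\geq1$.
\end{enumerate}
\end{theorem}

The hardness proof extends Example~\ref{ex:formal}. The support of the marginal stores a colouring of an exponentially large graph, and the hidden variables select an edge to inspect. Storing a function in a set of assignments is a device familiar from propositional dependence logic \citep{Virtema17}.

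\section{Conclusion and Future Work}\label{sec:conclusion}
At unrestricted precision, the width needed in $\FP$-abduction is bounded in terms of the number of events alone. The worst case is logarithmic when all variables are abducible and quadratic otherwise. Such bounds also exist at precision $1$, but at no other fixed precision.

Two questions remain. First, Example~\ref{ex:formal} needs width $k-1$ and has $O(k)$ symbols, whereas the frames of Theorem~\ref{thm:hidden} are very large. We do not know whether frames of size polynomial in $k$ can need quadratic width. Second, we have not determined the constant in the exponent of Theorem~\ref{thm:qualitative}. Our proof ties it to the largest number of faces of a $0/1$-polytope.

\appendix

\section{Proofs of Sections~\ref{sec:logic} and~\ref{sec:frames}}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Each connective and each comparison is given by at most two affine expressions, and a linear inequality determines which one applies. Choose an expression at every occurrence in $\alpha$. The points at which all these choices are correct form a cell, and the value of $\alpha$ is affine on it. Adding the condition that this value is $1$, or that it is less than $1$, proves the first claim.

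For the second, we use the theorem of \citet{McNaughton51} in the following form. For every affine $f$ with integer coefficients, the function $\max(0,\min(1,f))$ on $[0,1]^k$ is the value of a \L ukasiewicz formula $\alpha_f$. Substitute $\Prob(\phi_i)$ for its $i$-th variable. Then $\alpha_{1+f}$ defines $f\geq0$, and $\neg\triangle\alpha_{1-f}$ defines $f>0$. After clearing denominators, we join such formulas by $\odot$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
A model with marginal $\pi$ amounts to choosing, for each $a\in\supp\pi$, a conditional distribution on the worlds extending $a$. The event vectors of these conditional distributions form $\conv X_a$. This proves Item~1.

For Item~2, let $\eta$ be an explanation, and let $\pi$ be the marginal of a rational model of $\Gamma\cup\{\eta\}$. Then $K(\pi)$ meets $G$. Every model with marginal $\pi$ satisfies $\eta$, so $K(\pi)\cap G\subseteq D$. The second sentence of Item~2 follows directly from Item~1.

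For Item~3, take hidden variables $y=(y_1,\ldots,y_k)$. Assign to the world $(a,y)$ the pattern $y$ if $y\in X_a$, and a fixed member of $X_a$ otherwise. Let $\phi_i$ be a formula that defines the $i$-th coordinate of this pattern and mentions all the variables. If every $X_a$ is a singleton, omit $y$. Lemma~\ref{lem:cells} gives $\delta$ with $[\delta]=D$, and adding the conjuncts $\Prob(\phi_i)\geq0$ makes every $\phi_i$ occur. The description of the explanations follows from Item~1, since $G=[0,1]^k$.
\end{proof}

\section{Proofs of Section~\ref{sec:free}}
Call a distribution on $\{0,1\}^A$ \emph{$d$-identified} if no other distribution agrees with it on all terms of width at most $d$. If $\pi$ is good, rational, and $d$-identified, then
\[
\bigodot_{\tau\in\mathsf H_d}\big(\Prob(\tau)\approx\pi(\tau)\big)
\]
is an explanation of width at most $d$, by Proposition~\ref{prop:geometry}.

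For lower bounds, we use the following \emph{parity fact}. On $d+1$ variables, the uniform distributions on the assignments of even weight and of odd weight agree on all terms of width at most $d$. Indeed, flipping a variable that the term does not mention exchanges the two distributions.

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
Say that $f\colon\{0,1\}^A\to\R$ is \emph{$j$-balanced} if it sums to zero on the whole cube and on every term of width at most $j$. We show by induction that a non-zero $j$-balanced function is negative at $2^j$ or more points. This is clear for $j=0$. For $j\geq1$, the function is non-zero at two or more points, so some variable $p$ is not constant on its support. The products of $f$ with the indicators of $p$ and of $\neg p$ are non-zero and $(j-1)$-balanced. Hence each is negative at $2^{j-1}$ or more points.

Apply this to $f=\pi'-\pi$, whose negative points lie in $\supp\pi$. This gives $|\supp\pi|\geq2^d$. In the case of equality, the negative points are exactly $\supp\pi$. The induction step then applies to every variable that is not constant on $\supp\pi$, and gives at least $2^{d-1}$ points on each side.
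\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transparent}]
\emph{Upper bound.} We may assume that there are exactly $k$ events. Put $d=\lfloor\log k\rfloor+1$, so that $k+1\leq2^d$. Fix a rational model of $\Gamma\cup\{\delta\}$, and let $M$ be the rational polytope of all models with the same event vector. Every member of $M$ is good. It suffices to find a rational $d$-identified one.

Let $k=1$. If the event has constant truth value, any point mass will do. Otherwise, two worlds that differ in one variable give it different truth values. A rational member of $M$ is supported on these two worlds, and it is $1$-identified.

Let $k\geq2$, so that $d\geq2$. The vertices of $M$ are rational. They are the members of $M$ on whose support the vectors $(1,e(w))\in\R^{k+1}$ are linearly independent. Suppose that no vertex is $d$-identified. By Lemma~\ref{lem:identify}, every vertex has a support of size exactly $2^d=k+1$, on which each variable is true $0$, $2^{d-1}$, or $2^d$ times. These numbers are even. Hence
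\begin{equation}\label{eq:xor}
\text{the worlds in the support of any vertex sum to zero modulo }2 .
\end{equation}

Take a vertex with support $S$. If $S$ contained every world, there would be only $d$ variables, and the vertex would be $d$-identified. So choose a world $w\notin S$. The vectors associated with $S$ form a basis of $\R^{k+1}$. We can therefore increase the mass of $w$, adjusting the masses on $S$ so as to stay in $M$, until the mass of some $w'\in S$ reaches zero. The coefficient of $w'$ in this adjustment is non-zero, so $S'=(S\setminus\{w'\})\cup\{w\}$ again gives a basis. We have reached a vertex. Its support lies in $S'$ and has size $k+1$, so it equals $S'$. Applying \eqref{eq:xor} to $S$ and $S'$ gives $w=w'$, a contradiction.

\emph{Lower bound.} Put $d=\lfloor\log k\rfloor$ and take $d+1$ variables. Let $\Gamma=\varnothing$, and let $\delta$ say that each world of even weight has probability $2^{-d}$. This uses $2^d\leq k$ events. The only model of $\delta$ is uniform on the even worlds, so it is also the only model of any explanation. By the parity fact, every explanation has width at least $d+1$.
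\end{proof}

We turn to Proposition~\ref{prop:rank}. We write $\mathbf 1[\cdot]$ for the indicator of a condition. For a finite non-empty family of reals $x_i<B$, we have
\begin{equation}\label{eq:max}
\max_ix_i=B-\int_{-\infty}^B\prod_i\mathbf 1[x_i<t]\,dt .
\end{equation}
The \emph{direction space} of a set is the linear span of the differences of its points. The next proof removes unwanted summands with difference operators, as is customary for sums of ridge functions; cf.\ \citet{DS84}.

\begin{lemma}\label{lem:independent}
Let $S_1,\ldots,S_N\subseteq\R^k$ be affinely independent sets, each with at least two points, whose direction spaces $E_1,\ldots,E_N$ are pairwise distinct. Then $h_{S_1},\ldots,h_{S_N}$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\sum_jc_jh_{S_j}=0$ is a non-trivial relation. Discard the summands with $c_j=0$, and renumber so that $E_1$ has the largest dimension. Write $(\nabla_wf)(u)=f(u)-f(u+w)$. These operators commute.

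For $j\neq1$ we have $E_1\not\subseteq E_j$, so there is a vector $w_j\in E_j^\perp\setminus E_1^\perp$. Since $w_j\cdot v$ is constant for $v\in S_j$, the function $\nabla_{w_j}h_{S_j}$ is constant. Hence $\nabla_{w_j}^2h_{S_j}=0$, and the relation gives
\begin{equation}\label{eq:killed}
\Big(\prod_{j\neq1}\nabla_{w_j}^2\Big)h_{S_1}=0 .
\end{equation}

Let $S_1=\{v_0,\ldots,v_r\}$, where $r\geq1$. By affine independence, there are vectors $z_i$ and reals $b_i$ with $z_i\cdot v_j=\mathbf 1[i=j]+b_i$ for all $0\leq i,j\leq r$. Put $g=\nabla_{z_0}\cdots\nabla_{z_r}h_{S_1}$ and $x_i=u\cdot v_i$. Then
\begin{align*}
g(u)&=\sum_{J\subseteq\{0,\ldots,r\}}(-1)^{|J|}\Big(\max_i\big(x_i+\mathbf 1[i\in J]\big)+\sum_{i\in J}b_i\Big)\\
&=-\int_{-\infty}^\infty\prod_{i=0}^r\mathbf 1[x_i<t\leq x_i+1]\,dt
=-\max\big(0,\,1-(\max_ix_i-\min_ix_i)\big).
\end{align*}
Here the $b_i$ cancel because $r\geq1$, and the second equality uses \eqref{eq:max}.

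The quantity $\max_ix_i-\min_ix_i$ is a norm on $\R^k/E_1^\perp$. So $g$ is a non-zero function with bounded support on this quotient. If $w\notin E_1^\perp$, then $\nabla_w$ preserves these two properties, since a non-zero function with bounded support cannot be periodic. Thus $(\prod_{j\neq1}\nabla_{w_j}^2)g\neq0$. This contradicts \eqref{eq:killed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
\emph{Item 1.} Let $|X|\geq k+2$. By Radon's theorem, $X$ has a partition into non-empty sets $Y$ and $Z$ whose convex hulls meet. For all $u$ and $t$,
\[
\sum_{J\subseteq Y}(-1)^{|J|}\prod_{v\in X\setminus J}\mathbf 1[u\cdot v<t]
=\prod_{v\in Z}\mathbf 1[u\cdot v<t]\prod_{v\in Y}\big(\mathbf 1[u\cdot v<t]-1\big)=0,
\]
because a non-zero value would place $Y$ and $Z$ in complementary half-spaces. By \eqref{eq:max},
\[
\sum_{J\subseteq Y}(-1)^{|J|}(1,h_{X\setminus J})=0 .
\]
This expresses $(1,h_X)$ through proper non-empty subsets of $X$. By induction, the sets with at most $k+1$ points span the space.

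\emph{Item 2.} We use the following theorem of \citet{KKS95}, which strengthens that of \citet{Odlyzko88}. There is an integer constant $C$ with this property: if $r=m-C$ and $v_1,\ldots,v_r$ are independent uniform vectors in $\{\pm1\}^m$, then with probability tending to $1$ as $m\to\infty$, their linear span contains no vector of $\{\pm1\}^m$ other than $\pm v_1,\ldots,\pm v_r$.

Take $m=k+1$ large. At least $2^{mr-1}$ tuples have this property, and at most $(2r)^r$ of them span any one subspace. Therefore the vectors of $\{\pm1\}^m$ span at least
\[
2^{mr-1}/(2r)^r\geq2^{k^2-k\log k-O(k)}
\]
different subspaces. Each of these is spanned by sign vectors with first coordinate $1$. So it is determined by its intersection with the hyperplane where that coordinate is $1$, and this intersection is the affine hull of those vectors. We identify the sign vectors in the hyperplane with $\{0,1\}^k$ by an affine map, and obtain equally many affine subspaces spanned by points of $\{0,1\}^k$.

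At most $2^k$ of these affine subspaces share a direction space, since they are then disjoint and each contains a point of $\{0,1\}^k$. For each non-zero direction space that occurs, choose one of them and an affine basis of it in $\{0,1\}^k$. Lemma~\ref{lem:independent} applies to these bases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
\emph{Upper bound.} Since $s_k$ increases with $k$, we may assume that there are exactly $k$ events. By Proposition~\ref{prop:geometry}, there is a good rational $\pi$. Consider the non-negative vectors $\pi'$ with
\[
\sum_a\pi'(a)\,(1,h_{X_a})=\sum_a\pi(a)\,(1,h_{X_a}).
\]
Each is a distribution with $K(\pi')=K(\pi)$, and is therefore good. By continuity, it suffices to impose the equality of functions at rational arguments. This gives rational linear equations in finitely many unknowns, so these vectors form a non-empty rational polytope.

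Let $\pi'$ be a vertex. It is rational, and the pairs $(1,h_{X_a})$ for $a\in\supp\pi'$ are linearly independent. By Proposition~\ref{prop:rank}, $|\supp\pi'|\leq s_k$. By Lemma~\ref{lem:identify}, $\pi'$ is $(\lfloor\log s_k\rfloor+1)$-identified. Finally, $s_k\leq(\mathrm e2^k/(k+1))^{k+1}$ gives $\log s_k\leq k^2-k\log k+O(k)$.

\emph{Lower bound.} Put $\ell=k-2$, and let $k$ be large.

\emph{Step 1: a measure of size.} Let $U$ be the set of integer vectors in $[-\ell!,\ell!]^\ell$. We claim that a linear combination $g$ of support functions of subsets of $\{0,1\}^\ell$ that vanishes on $U$ is zero.

Cut $\R^\ell$ by all hyperplanes through the origin with normals in $\{0,\pm1\}^\ell$. On each closed chamber, $g$ is linear. The coordinate hyperplanes are among the cuts, so each chamber is a pointed cone and is generated by its extreme rays. Each such ray lies in $\ell-1$ of the hyperplanes with independent normals. By Cramer's rule, it contains a non-zero member of $U$. This proves the claim.

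For non-empty $S\subseteq\{0,1\}^\ell$, define
\[
\lambda(S)=\sum_{u\in U}h_S(u).
\]
This is an integer. It is non-negative because $U=-U$ and $h_S(u)+h_S(-u)\geq0$. Also $\lambda(S)\leq|U|\cdot\ell\cdot\ell!=2^{O(\ell^2\log\ell)}$. So for large $\ell$, it has at most $L=2^{\ell-1}$ binary digits.

\emph{Step 2: the frame.} By Proposition~\ref{prop:rank}, there is an integer $d\geq\ell^2-\ell\log\ell-O(\ell)$ such that $2^d$ subsets of $\{0,1\}^\ell$ have independent support functions. Let $|A|=d+1$, and index these subsets as $S_a$ by the assignments $a\in\{0,1\}^A$ of even weight. Write
\[
\lambda(S_a)=\sum_{i=0}^{L-1}2^i\beta_i(a),\qquad\beta_i(a)\in\{0,1\}.
\]
List the points of even weight in $\{0,1\}^\ell$ as $v_0,\ldots,v_{L-1}$. Define the companion of $S_a$ by
\[
R_a=\{0,1\}^\ell\setminus\{v_i\mid\beta_i(a)=1\}.
\]
Put $u_i=2v_i-(1,\ldots,1)$, and let $|v_i|$ be the weight of $v_i$. For $x\in\{0,1\}^\ell$, the product $u_i\cdot x$ is $|v_i|$ minus the Hamming distance from $x$ to $v_i$. The neighbours of $v_i$ have odd weight and so belong to $R_a$. Hence
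\begin{equation}\label{eq:bits}
h_{R_a}(u_i)=|v_i|-\beta_i(a).
\end{equation}
Now define subsets of $\{0,1\}^{\ell+2}$ by
\[
X_a=\begin{cases}
\big(S_a\times\{(0,0)\}\big)\cup\big(R_a\times\{(1,0)\}\big)&\text{if $a$ has even weight},\\
\{(0,\ldots,0,1)\}&\text{otherwise}.
\end{cases}
\]
Let $\pi^*$ be uniform on the assignments of even weight. The set $D=K(\pi^*)$ is a rational polytope in $[0,1]^k$, hence a cell. Take the frame given by Item~3 of Proposition~\ref{prop:geometry}. The distribution $\pi^*$ is good, rational, and $(d+1)$-identified, so the frame has an explanation.

\emph{Step 3: inclusion forces equality.} Suppose that $K(\pi)\subseteq K(\pi^*)$. The last coordinate vanishes on $K(\pi^*)$, so $\pi$ is supported on assignments of even weight. Put $\Delta=\pi-\pi^*$, and note that $\sum_a\Delta(a)=0$.

Consider the parts of $K(\pi)$ on which coordinate $\ell+1$ is $0$ and $1$. In the first $\ell$ coordinates, they are $\sum_a\pi(a)\conv S_a$ and $\sum_a\pi(a)\conv R_a$, respectively. The same holds for $\pi^*$. The inclusion therefore gives the pointwise inequalities
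\[
g:=\sum_a\Delta(a)h_{S_a}\leq0,\qquad\sum_a\Delta(a)h_{R_a}\leq0 .
\]
Evaluating the second at $u_i$ and using \eqref{eq:bits}, we obtain $\sum_a\Delta(a)\beta_i(a)\geq0$ for every $i$. Thus
\[
\sum_{u\in U}g(u)=\sum_a\Delta(a)\lambda(S_a)=\sum_{i=0}^{L-1}2^i\sum_a\Delta(a)\beta_i(a)\geq0 .
\]
As $g\leq0$, it vanishes on $U$, and by Step~1 it vanishes everywhere. The functions $h_{S_a}$ are independent, so $\pi=\pi^*$.

\emph{Step 4: the width.} By Step~3 and Proposition~\ref{prop:geometry}, every explanation is satisfied by $\pi^*$ and by no other distribution. By the parity fact, its width is at least $d+1\geq k^2-k\log k-O(k)$.
\end{proof}

\section{Proofs of Section~\ref{sec:fixed}}
The truth of a PIT of precision $1$ depends only on which of its terms are true somewhere on the support of the marginal, and which are false somewhere on it. For non-empty $T\subseteq\{0,1\}^A$, put
\[
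K^\circ(T)=\bigcup\{K(\pi)\mid\supp\pi=T\}.
\]
Call $T$ a \emph{good support} if $\varnothing\neq K^\circ(T)\cap G\subseteq D$.

\begin{lemma}\label{lem:supports}~
\begin{enumerate}
\item If $\eta$ is an explanation of precision $1$, then the marginal of every model of $\Gamma\cup\{\eta\}$ has a good support.
\item If $T$ is a good support, then there is an explanation of precision $1$ and width at most $|T|$.
\item Let $\Gamma=\varnothing$ and $|A|=N$. If the set $T^*=\{a_1,\ldots,a_N\}$ of unit vectors in $\{0,1\}^A$ is the only good support, then the least width of an explanation of precision $1$ is $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 holds because all distributions with that support satisfy $\eta$.

For Item~2, take any $b\in\{0,1\}^A$ with $T\neq\{b\}$. For each $a\in T\setminus\{b\}$, choose a literal that is true at $b$ and false at $a$. Let $\tau_b$ be the conjunction of the chosen literals. Assert $\Prob(\tau_b)\leq0$ if $b\notin T$, and $\Prob(\tau_b)>0$ if $b\in T$. The resulting PIT has width at most $|T|$ and says exactly that the support is $T$. So it is an explanation.

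In Item~3, an explanation of width at most $N$ exists by Item~2. Suppose that $\eta$ is one of smaller width. By Item~1, it is satisfied by a distribution with support $T^*$. Each term of $\eta$ omits some variable, so it has the same truth value at the zero vector as at some unit vector. Hence distributions with support $T^*\cup\{0\}$ also satisfy $\eta$. This contradicts Item~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qualitative}]
\emph{Item 1, upper bound.} Let $T$ be a good support, and choose $x\in K^\circ(T)\cap G$. By Carath\'eodory's theorem, $x$ is the event vector of a distribution $\rho$ whose support $T'\subseteq T$ has at most $k+1$ members. Any distribution with support $T'$ can be written as $\varepsilon\rho+(1-\varepsilon)\rho'$, with $0<\varepsilon<1$ and $\rho'$ a distribution on $T'$. Replace $\rho$ here by a distribution with support $T$ and event vector $x$. This keeps the event vector of the mixture and makes its support $T$. So $x\in K^\circ(T')\subseteq K^\circ(T)$, and $T'$ is good. Lemma~\ref{lem:supports} gives width at most $k+1$.

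\emph{Item 1, lower bound.} Let $|A|=k+1$. Give the unit vectors $a_1,\ldots,a_{k+1}$ as their patterns the $k+1$ vertices of the simplex $\{x\in\R^k\mid x\geq0,\ \sum_ix_i\leq1\}$. Give all other assignments the pattern $(1,\ldots,1)$, which is outside this simplex because $k\geq2$. Let $D$ be the interior of the simplex, and take the transparent frame from Proposition~\ref{prop:geometry}.

The support $T^*$ is good. A good support contains no other assignment, since almost all mass could be put on it. It cannot omit a unit vector, since the event vector would then lie on the boundary. So Item~3 of Lemma~\ref{lem:supports} applies.

\emph{Item 2, upper bound.} Let $T$ be a good support, and put $P=\conv\bigcup_{a\in T}X_a$. We count $P$ among its own faces. We claim that
\begin{equation}\label{eq:faces}
K^\circ(T)=\bigcup\{\operatorname{relint}F\mid F\text{ is a face of $P$ that meets $X_a$ for every }a\in T\}.
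\end{equation}
Let $x=\sum_{a\in T}\pi(a)x_a$ with positive weights and $x_a\in\conv X_a$, and let $F$ be the face with $x\in\operatorname{relint}F$. Then every $x_a$ lies in $F$, and so $F$ meets every $X_a$. Conversely, suppose that $F$ meets every $X_a$, and let $x\in\operatorname{relint}F$. The face $F$ is the convex hull of $\bigcup_{a\in T}(X_a\cap F)$. Hence $x$ is a convex combination that gives positive weight to every pair $(a,v)$ with $a\in T$ and $v\in X_a\cap F$. Grouping by $a$ shows that $x\in K^\circ(T)$.

Form $T'\subseteq T$ as follows. For each vertex of $P$, keep one $a$ such that $X_a$ contains it. For each non-empty face that misses some $X_a$ with $a\in T$, keep one such $a$. This preserves $P$ and the family of faces in \eqref{eq:faces}. Thus $K^\circ(T')=K^\circ(T)$, and $T'$ is good.

It remains to count faces, which we do by the usual volume argument; see \citet{Ziegler00}. If $P$ has dimension $j$, a coordinate projection maps it bijectively onto a full-dimensional $0/1$-polytope in $\R^j$. A triangulation of the image on its vertices has at most $j!$ maximal simplices, as each has volume at least $1/j!$. Every non-empty face of the image has the same affine hull as some face of one of these simplices. So $P$ has at most $2^{k+1}k!$ non-empty faces, and $|T'|\leq2^{k+2}k!$. Lemma~\ref{lem:supports} gives width $2^{O(k\log k)}$.

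\emph{Item 2, lower bound.} By \citet{BP01}, there is a constant $c>0$ such that, for every large $\ell$, some full-dimensional polytope $P$ with vertex set $X\subseteq\{0,1\}^\ell$ has $N\geq(c\ell/\log\ell)^{\ell/4}$ facets. Take $\ell=k-1$, and call the facets $F_1,\ldots,F_N$. Let $|A|=N$. For the unit vectors, put $X_{a_j}=(X\setminus F_j)\times\{0\}$. For all other assignments, put $X_a=\{(0,\ldots,0,1)\}$. Let $D=\operatorname{int}P\times\{0\}$, and take the frame from Proposition~\ref{prop:geometry}.

The support $T^*$ is good, because positive mass on $a_j$ makes the inequality of $F_j$ strict. The last coordinate shows that every good support $T$ lies in $T^*$. Suppose that $a_j\notin T$. For each $i\neq j$, some vertex of $F_j$ is outside $F_i$. Hence $K^\circ(T)$ meets $F_j\times\{0\}$, and $T$ is not good. By Lemma~\ref{lem:supports}, the least width is $N=2^{\Omega(k\log k)}$.
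\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
We use the superimposed codes of \citet{KS64}. Let $p$ be a prime that is large in terms of $n$ and $d$, and put $r=\lfloor p/3\rfloor$. Let $A$ have one variable for each point of $\mathbb F_p^2$, and identify worlds with subsets of $\mathbb F_p^2$. A \emph{curve} is the graph of a polynomial of degree less than $r$. There are $p^r$ curves. Each has $p$ points, and any two share fewer than $r$ points. Thus no curve is contained in the union of three others.

For a set $I$ of at most three curves, let $\tau_I$ be the conjunction of the negations of all variables outside $\bigcup I$. Among the curves and the empty world, $\tau_I$ holds exactly at $\varnothing$ and at the members of $I$.

Put $N=\lfloor p^r/4\rfloor$, and fix distinct curves $x_j,x_j',y_j,y_j'$ for $1\leq j\leq N$. For each choice $z=(z_2,\ldots,z_N)$ with $z_j\in\{x_{j-1},y_{j-1}\}$, we define a PIT $\eta_z$ of precision $n$. It gives probability zero to every world other than $\varnothing$ and these $4N$ curves. It also asserts $\Prob(\tau_I)\approx\frac1n$ for each of the sets
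\[
\{x_j,y_j\},\ \{x_j',y_j\},\ \{x_j',y_j'\}\quad(1\leq j\leq N),\qquad\{x_1,x_1'\},\qquad\{x_j,x_j',z_j\}\quad(2\leq j\leq N).
\]

For a distribution $\pi$ on the permitted worlds, put $\varepsilon=\frac1n-\pi(\varnothing)$. The assertions say that each listed set has mass $\varepsilon$. In particular, the four curves with index $j$ have total mass $2\varepsilon$. Normalisation gives
\[
\varepsilon=\frac{1-1/n}{2N-1},
\]
which lies in $(0,\frac1n]$ because $n\geq2$ and $p$ is large. The full system has the unique solution
\[
\pi(x_j)=\pi(x_j')=\varepsilon t_j,\qquad\pi(y_j)=\pi(y_j')=\varepsilon(1-t_j),
\]
where $t_1=\frac12$, and $t_j$ is $(1-t_{j-1})/2$ if $z_j=x_{j-1}$ and $t_{j-1}/2$ otherwise. All these masses are non-negative, so $\eta_z$ has exactly one model.

We have $t_2=\frac14$. The two maps in the recurrence send $(0,\frac12)$ injectively onto the disjoint intervals $(\frac14,\frac12)$ and $(0,\frac14)$. Hence $q=\varepsilon t_N$ takes $2^{N-2}$ values as $z$ varies. Let $\phi$ be the term that describes the world $x_N$. For each of these values, the transparent frame $\langle\varnothing,\Prob(\phi)\approx q,A\rangle$ has one event and an explanation of precision $n$.

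A PIT can explain at most one of these frames. There are at most $(2p^2+1)^d$ terms of width at most $d$, and each admits $4(n+1)$ comparisons. Up to equivalence, there are thus at most $2^{4(n+1)(2p^2+1)^d}$ PITs of precision $n$ and width at most $d$. Since $N$ grows faster than any polynomial in $p$, this is less than $2^{N-2}$ for large $p$. So one of the frames has no such explanation.
\end{proof}

\section{Proofs of Section~\ref{sec:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Item 1.} By Theorem~\ref{thm:transparent}, a transparent frame has an explanation iff $\Gamma\cup\{\delta\}$ is satisfiable. Satisfiability in $\FP$ is $\np$-complete \citep[Proposition~1]{FIK26}.

\emph{Item 2, hardness.} It is $\nexp$-complete to decide whether a graph on $\{0,1\}^b$, given by a circuit $C$ for its edge relation, is $3$-colourable \citep{PY86}. Given $C$, let $A$ consist of variables $x=(x_1,\ldots,x_b)$ and two more variables. Over the latter, fix mutually exclusive, exhaustive, and satisfiable formulas $\kappa_1,\kappa_2,\kappa_3$, which stand for the colours. The hidden variables are two $b$-tuples $y,y'$ and one variable for each gate of $C$. Let $\psi$ say that the gate variables describe an accepting computation of $C$ on $(y,y')$. We write $x=y$ for $\bigwedge_i(x_i\leftrightarrow y_i)$.

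Let $\Gamma$ contain $(\Prob(p)\leq0)\oplus(\Prob(p)\geq1)$ for each variable $p$ of $y$ and $y'$. Let $\delta$ be
\[
\big(\Prob(x=y)>0\big)\odot\bigodot_{j=1}^3\neg\Big(\big(\Prob(\psi)>0\big)\odot\big(\Prob(x=y\wedge\kappa_j)>0\big)\odot\big(\Prob(x=y'\wedge\kappa_j)>0\big)\Big).
\]
This frame is constructed in polynomial time.

For a distribution $\pi$ on $\{0,1\}^A$ and a vertex $v$, put $L_\pi(v)=\{j\mid\pi(x=v\wedge\kappa_j)>0\}$. In a model of $\Gamma$, the tuples $y$ and $y'$ are almost surely equal to fixed vertices $v$ and $v'$, and $\Prob(\psi)>0$ implies that these are adjacent. Conversely, for all $\pi$, $v$, and $v'$, some model of $\Gamma$ has marginal $\pi$, these values of $y$ and $y'$, and the correct gate values. Hence $\pi$ is good iff all sets $L_\pi(v)$ are non-empty and adjacent vertices have disjoint sets.

If the frame has an explanation, it has a good distribution $\pi$, and choosing a member of each $L_\pi(v)$ gives a proper colouring. Conversely, given a proper colouring, let $T$ contain for each vertex one assignment that encodes the vertex and its colour. Every distribution with support $T$ is good. By Lemma~\ref{lem:supports}, there is an explanation of precision $1$, and it also has precision $n$ for every $n$. This proves hardness in all cases.

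\emph{Item 2, membership.} By the proof of Lemma~\ref{lem:cells}, we can list in exponential time cells whose union is $G$, and cells whose union is $G\setminus D$. Each has a description of polynomial size. For a PIT $\eta$ of exponential size and one such cell, the existence of a model of $\eta$ with event vector in the cell is a system of strict and non-strict linear inequalities of exponential size. Linear programming decides it in exponential time. So we can verify in exponential time that $\eta$ is an explanation. It remains to show that explanations of exponential size suffice.

At fixed precision $n$, this is immediate, as there are at most $4(n+1)3^{|A|}$ different conjuncts.

At unrestricted precision, we use two standard size bounds for rational polyhedra \citep[Chapter~10]{Schrijver86}. First, a coordinate projection of the solution set of a linear system of size $s$ is defined by inequalities that each have size polynomial in $s$. Second, a solvable system in at most $s$ unknowns whose inequalities each have size at most $s$ has a rational solution of size polynomial in $s$, regardless of the number of inequalities. Both bounds extend to strict inequalities by introducing one common positive slack variable.

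For each listed cell $B$, the set $\{\pi\mid K(\pi)\cap B\neq\varnothing\}$ is a projection of the solution set of a system of exponential size. By the first bound, it is defined by inequalities that each have exponential size. The good distributions form a Boolean combination of these sets. If there is one, fix the truth values of all these inequalities at it. Every distribution satisfying the resulting system is good, and by the second bound, one of them is rational and of exponential size. The PIT that states all its probabilities is an explanation of exponential size.
\end{proof}

\end{document}
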